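# Pseudo-Monotone Variational Inequalities Cannot Be Accelerated: The Optimal Dimension-Free Rate for Lipschitz Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a variational inequality in a real Hilbert space with an $L$-Lipschitz operator and a solution of norm at most $R$. If the operator is monotone, accelerated methods reach a residual of order $LR/N$ with $N$ operator evaluations. We prove that if it is only pseudo-monotone, the optimal dimension-free order is exactly $LR/\sqrt N$. The lower bound has no logarithmic loss and holds already without constraints. It applies to every deterministic method in dimension at least $1026N$, and to every randomized method in a separable infinite-dimensional space. The projected-reflected subgradient-extragradient method attains this order when its relaxation parameter is constant and its initial step size is of order $1/L$. We also determine the optimal order of the gap function on a ball, and the cost of halving the distance to the solution set under an error bound.

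**Keywords:** variational inequality; pseudo-monotone mapping; reflected step; acceleration; lower complexity bound

**MSC:** 47J20; 47J25; 65K15; 90C60

## 1. Introduction

Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space $H$, and let $A:H\to H$. The variational inequality (VI) problem asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge 0\quad\forall x\in C. \tag{1}$$
We measure the quality of $x\in C$ by the residual
$$r(x):=\operatorname{dist}\big(0,\,Ax+N_C(x)\big),$$
where $N_C$ is the normal cone. For $C=H$, this is $\|Ax\|$. See [1] for the general theory.

Korpelevich's extragradient method [2] uses two projections onto $C$ per iteration. Censor, Gibali, and Reich [3] replaced one of them by a projection onto a half-space. Malitsky [4] also removed one operator evaluation, by the reflected step
$$x_{n+1}=P_C\big(x_n-\lambda A(2x_n-x_{n-1})\big).$$
Two lines of research have grown out of these schemes.

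The first weakens monotonicity to pseudo-monotonicity in the sense of Karamardian [5]; see [6,7]. Gibali, Iyiola, Akinyemi, and Shehu [8] combined a reflected step, self-adaptive step sizes, and a half-space projection of the type used in [9,10]. They proved weak convergence for sequentially weakly continuous, Lipschitz, pseudo-monotone operators and reported large savings in experiments. The known worst-case guarantee for this class is $r=O(LR/\sqrt N)$ after $N$ evaluations; see Dang and Lan [11] and also [12]. Here, $L$ is the Lipschitz constant and $R$ bounds the initial distance to a solution.

The second line keeps monotonicity and accelerates. Diakonikolas [13] reached the order $LR/N$ up to a logarithm. Yoon and Ryu [14] reached it exactly without constraints, and Cai and Zheng [15] did so with constraints, using an anchored reflected step. This order is optimal for monotone operators [14,16,17].

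It is natural to ask whether the two lines can be joined. *Can reflection, inertia, anchoring, or any other device improve the order $N^{-1/2}$ for Lipschitz pseudo-monotone operators?* We prove that none can.

**Main result** (Theorems 1 and 2)**.** *There is an absolute constant $c>0$ such that every method using $N$ evaluations leaves a residual of at least $cLR/\sqrt N$ on some $L$-Lipschitz pseudo-monotone operator that has a zero of norm at most $R$. This holds for deterministic methods if $\dim H\ge1026N$. It holds for randomized methods, with any prescribed probability less than one, if $H$ is separable and infinite-dimensional. With suitable fixed parameters, the method of [8] matches this bound up to a constant factor.*

To our knowledge, the earlier lower bounds do not decide this question. Those in [14,16,17] use affine monotone operators and give only $N^{-1}$. Carmon et al. [18] obtained $N^{-1/2}$ for gradients of general nonconvex functions, where no generalized monotonicity is imposed. Rudomanov et al. [19] treated monotone operators under an $(L_0,L_1)$-Lipschitz condition. Some growth of the dimension with $N$ is necessary, since Anagnostides et al. [20] solved VIs with a Minty solution to accuracy $\varepsilon$ in time polynomial in the dimension and $\log(1/\varepsilon)$.

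We use the standard technique of revealing hidden directions one at a time [18,21,22]. The new part is the hard operator. It is a field of normals to a shrinking family of convex sets, which makes it pseudo-monotone. The difficulty is to keep this field Lipschitz and bounded away from zero while the sets move through many orthogonal directions at a bounded average cost in squared distance.

Section 2 collects definitions and two tools. Section 3 proves the upper and lower bounds. Section 4 gives two consequences, and Section 5 discusses the scope of the results.

## 2. Preliminaries

**Definition 1.** *An operator $A:H\to H$ is pseudo-monotone if, for all $x,y\in H$,*
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0 .$$

**Definition 2.** *A method with $N$ evaluations produces points $x_1,\dots,x_{N+1}\in H$, where $x_i$ is a measurable function of a random seed and of $Ax_1,\dots,Ax_{i-1}$. The last point is its output. The method is deterministic if it uses no seed.*

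Such a method may know $C$, $L$, $R$, and $N$. Its projections, memory, and other computations are unrestricted.

**Definition 3.** *A continuously differentiable function $W$ is $\ell$-tame on a convex set if $W\ge0$ and $\|\nabla W\|\le\ell W$ on that set.*

Nonnegative combinations of $\ell$-tame functions are $\ell$-tame. By Grönwall's inequality, an $\ell$-tame function satisfies
$$W(y)\le e^{\ell\|y-x\|}W(x). \tag{2}$$

**Lemma 1** ([23], Theorem 18.15)**.** *Let $f:H\to\mathbb R$ be continuous. If $f$ and $\|\cdot\|^2-f$ are convex, then $f$ is differentiable and $\nabla f$ is $2$-Lipschitz.*

If such an $f$ is also nonnegative, a gradient step with step size $1/2$ shows that $\|\nabla f\|^2\le4f$.

The next lemma concerns Moreau envelopes [24] of slightly nonconvex functions.

**Lemma 2.** *Let $\Delta$ be a nonempty compact convex subset of a Euclidean space $X$, and let $D$ be a quadratic form with $0\le D\le\|\cdot\|^2$. Let $G\in C^1(X)$ be nonnegative on $\Delta$, and suppose that $G+\gamma D$ is convex on $\Delta$ for some $\gamma\in[0,1/4]$. Define*
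$$\mathcal EG(x):=\min_{z\in\Delta}\Big\{\tfrac12\|x-z\|^2+G(z)\Big\}.$$

*(i) The minimized function is $\frac12$-strongly convex on $\Delta$. If $z(x)$ is its minimizer, then $\mathcal EG\in C^1(X)$, $\nabla\mathcal EG(x)=x-z(x)$, and $\|\nabla \mathcal EG\|^2\le2\mathcal EG$.*

*(ii) The function $\mathcal EG+2\gamma D$ is convex on $X$.*

*(iii) If $\widetilde G$ satisfies the same hypotheses and $\widetilde G-G$ is $\ell$-tame on $\Delta$, then $\mathcal E\widetilde G-\mathcal EG$ is $2\ell$-tame on $X$.*

**Proof.** (i) The modulus of strong convexity is at least $1-2\gamma\ge\frac12$. The minimizer is therefore unique and continuous in $x$, and Danskin's theorem gives the gradient. The last inequality follows from $G\ge0$.

(ii) Since $D(z)\le2D(x)+2D(x-z)$, the quadratic form $\frac12\|x-z\|^2+2\gamma D(x)-\gamma D(z)$ is nonnegative. It is thus jointly convex in $(x,z)$. Add $G(z)+\gamma D(z)$ and minimize over $z$.

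(iii) Fix $x$, and put $\varphi(z)=\frac12\|x-z\|^2+G(z)$ and $W=\widetilde G-G$. Let $z$ and $\tilde z$ minimize $\varphi$ and $\varphi+W$ on $\Delta$. Adding their optimality conditions gives
$$\tfrac12\|z-\tilde z\|^2\le\langle\nabla\varphi(z)-\nabla\varphi(\tilde z),z-\tilde z\rangle\le\langle\nabla W(\tilde z),z-\tilde z\rangle .$$
Hence, $\|z-\tilde z\|\le2\ell W(\tilde z)$. The gradient of $\mathcal E\widetilde G-\mathcal EG$ at $x$ is $z-\tilde z$, and its value is $\varphi(\tilde z)+W(\tilde z)-\varphi(z)\ge W(\tilde z)$. □

## 3. Main Results

We work under the following conditions, with the starting point translated to the origin.

**Condition 1.** *The set $C\subseteq H$ is nonempty, closed, and convex.*

**Condition 2.** *The operator $A:H\to H$ is pseudo-monotone and $L$-Lipschitz.*

**Condition 3.** *Problem (1) has a solution $x^*$ with $\|x^*\|\le R$.*

### 3.1. The Upper Bound

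---

**Algorithm 1:** The method of [8], with constant relaxation.

**Initialization:** Choose $\lambda_1>0$, $\mu\in(0,1)$, and $\alpha\in(0,\frac12)$. Set $x_0=x_1=0$.

**Step 1.** Compute $w_n=2x_n-x_{n-1}$ and $y_n=P_C(w_n-\lambda_nAw_n)$.

**Step 2.** Put $d_n=w_n-y_n-\lambda_n(Aw_n-Ay_n)$ and $T_n=\{x:\langle d_n,x-y_n\rangle\le0\}$. Compute
$$x_{n+1}=(1-\alpha)x_n+\alpha P_{T_n}(w_n),\qquad 
\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\},$$
with $\lambda_{n+1}=\lambda_n$ if $Aw_n=Ay_n$. Increase $n$ and return to Step 1.

---

The following bound comes from keeping one additional term in the energy estimate of [8].

**Theorem 1.** *Assume Conditions 1–3. Put $\lambda_*=\min\{\lambda_1,\mu/L\}$ and $n_0=\log(\lambda_1/\lambda_*)/\log(1/\mu)$. For every $N>n_0$, Algorithm 1 satisfies*
$$\min_{n\le N}r(y_n)\le\min_{n\le N}\frac{\|d_n\|}{\lambda_n}\le\frac{2R}{\lambda_*\sqrt{\alpha(N-n_0)}}.$$

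**Proof.** The definition of $y_n$ gives $d_n/\lambda_n\in Ay_n+N_C(y_n)$, which proves the first inequality. Pseudo-monotonicity gives $\langle Ay_n,x^*-y_n\rangle\le0$, so $x^*\in T_n$. With $p_n=P_{T_n}(w_n)$, we have
$$\begin{aligned}
\|p_n-x^*\|^2&\le\|w_n-x^*\|^2-\|p_n-w_n\|^2,\\
\|w_n-x^*\|^2&=2\|x_n-x^*\|^2-\|x_{n-1}-x^*\|^2+2\|x_n-x_{n-1}\|^2,\\
\|x_{n+1}-x^*\|^2&=(1-\alpha)\|x_n-x^*\|^2+\alpha\|p_n-x^*\|^2-\tfrac{1-\alpha}{\alpha}\|x_{n+1}-x_n\|^2.
\end{aligned}$$
Define $\Gamma_n=\|x_n-x^*\|^2-\alpha\|x_{n-1}-x^*\|^2+2\alpha\|x_n-x_{n-1}\|^2$. Since $(1-\alpha)/\alpha\ge2\alpha$, these relations yield
$$\Gamma_{n+1}\le\Gamma_n-\alpha\|p_n-w_n\|^2 .$$
Also, $\Gamma_n\ge(1-2\alpha)\|x_n-x^*\|^2\ge0$ and $\Gamma_1\le R^2$. Thus, $\sum_n\|p_n-w_n\|^2\le R^2/\alpha$.

We always have $\lambda_n\ge\lambda_*$. If $\lambda_n\|Aw_n-Ay_n\|>\|w_n-y_n\|$, then $\lambda_{n+1}<\mu\lambda_n$, so this happens at most $n_0$ times. At every other index, $\|d_n-(w_n-y_n)\|\le\|w_n-y_n\|$, which means that $\langle d_n,w_n-y_n\rangle\ge\frac12\|d_n\|^2$. At these indices,
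$$\|p_n-w_n\|\ge\tfrac12\|d_n\|\ge\tfrac{\lambda_*}{2}\,\|d_n\|/\lambda_n .$$
Summing the squares completes the proof. □

### 3.2. Operators from Nested Convex Sets

**Lemma 3.** *Let $f_t$, $0\le t\le M$, be nonnegative convex functions on $H$ with $2$-Lipschitz gradients. Suppose that $t\mapsto f_t(x)$ is continuous for each $x$, and that $f_{t'}-f_t$ is $\ell$-tame on $H$ whenever $t\le t'$. Define*
$$t(x):=\max\{t:f_t(x)\le1\},\qquad Ax:=\nabla f_{t(x)}(x),$$
*where $t(x)=0$ if the set is empty. Then $A$ is pseudo-monotone and $(2+2\ell)$-Lipschitz. Moreover,*
$$t(x)<t(y)\ \Longrightarrow\ \langle Ax,y-x\rangle<0. \tag{3}$$

**Proof.** Let $t=t(x)<t'=t(y)$. The definition and continuity give
$$f_t(y)\le f_{t'}(y)\le1\le f_t(x),\qquad f_{t'}(x)>1 .$$
Suppose that $f_t(y)=f_t(x)$. Then $f_{t'}-f_t$ vanishes at $y$, and hence everywhere by (2). This gives $f_{t'}(x)=1$, a contradiction. Thus, $f_t(y)<f_t(x)$, and convexity proves (3).

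Now suppose that $\langle Ax,y-x\rangle\ge0$. By (3), $t(y)\le t(x)$. If $t(y)<t(x)$, then (3) gives $\langle Ay,y-x\rangle>0$. If $t(y)=t(x)$, monotonicity of $\nabla f_{t(x)}$ gives $\langle Ay,y-x\rangle\ge0$. Hence, $A$ is pseudo-monotone.

The Lipschitz bound is clear when $t(x)=t(y)$. Otherwise, let again $t=t(x)<t'=t(y)$, and choose $x'\in[x,y]$ with $f_t(x')=1$. Then $\|\nabla f_t(x')\|\le2$, so convexity gives $1-f_t(y)\le2\|x-y\|$. Therefore,
$$\|Ay-Ax\|\le\ell\,(f_{t'}-f_t)(y)+2\|x-y\|\le\ell\,(1-f_t(y))+2\|x-y\|\le(2\ell+2)\|x-y\|. \qquad\square$$

**Remark 1.** The sets $\{x\in\mathbb R^M:\sum_{v\le m}e^{-x_v}\le1\}$, $m=1,\dots,M$, motivate what follows. They bring in the coordinates one at a time, through tame increments. However, the exponential tails add up, and the last set has distance $\sqrt M\log M$ from the origin. To remove the logarithm, we arrange the coordinates in a tree and let each node damp the terms of its descendants. A Moreau envelope at each level keeps the constants independent of the depth.

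### 3.3. The Construction

Fix $q=512$, $B=140$, and $\Theta=100B$. For $K\ge100$ and $j\ge0$, put
$$a_j=K4^j,\qquad b_j=K2^{j-1},\qquad\theta_j=1-2^{-j},$$
$$\eta_j=4\sum_{i>j}a_i^2q^{2i}e^{-b_{i-1}/2},\qquad
\gamma_j=\sum_{l\ge j}\big(2(q+1)\Theta\big)^{l-j}\eta_l,\qquad
\beta=\sum_{i\ge0}q^{i+2}e^{-b_i/2}.$$
The factors $e^{-b_i/2}$ decay doubly exponentially. Thus, all these series converge, and they tend to zero as $K\to\infty$. We fix an absolute constant $K\ge100$ for which
$$\gamma_0\le\tfrac1{200},\qquad\beta\le\tfrac1{20}.$$
Note that $\gamma_j=\eta_j+2(q+1)\Theta\gamma_{j+1}$, so $\gamma_j\le\gamma_0$ for every $j$.

**The tree.** Take the complete $q$-ary tree of depth $J\ge1$. The level $|v|$ of a node is $0$ for a leaf and $J$ for the root. Number the nodes $1,\dots,M$ in post-order: list the subtrees of the children one after another, and then the node itself. Each subtree is then an interval that ends with its root. We write $w\succ v$ if $w$ is a proper ancestor of $v$.

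Let $V_j$ be the ordered set of nodes of level at least $j$. Put $h_v=K16^{|v|}$, and equip $X_j=\mathbb R^{V_j}$ with the norm
$$\|z\|_j^2=16^{-j}\sum_{v\in V_j}h_v^2z_v^2 .$$
Gradients, tameness, and envelopes on $X_j$ refer to this norm. Define
$$\Delta_j=\{z\in[0,1]^{V_j}:z_v\text{ is nonincreasing in }v\},\qquad D_j(z)=\sum(z_v-z_{v'})^2,$$
where the sum runs over the pairs of consecutive elements of $V_j$. Let $\bar z$ be the restriction of $z\in X_j$ to $V_{j+1}$, and put
$$s_v(z)=a_{|v|}(z_v-\theta_{|v|}).$$

For $t\in[0,M]$, let $\omega_v(t)=\min\{1,(t-v+1)_+\}$. A node $v$ is *started* if $t>v-1$ and *completed* if $t\ge v$. We use the following elementary facts.

- **(a)** $\|\bar z\|_{j+1}\le\frac14\|z\|_j$, and $s_v$ is $4^{j-|v|}$-Lipschitz on $X_j$.
- **(b)** $D_j\le\|\cdot\|_j^2$, and $D_j\le1$ on $\Delta_j$. Also, $D_{j+1}(\bar z)\le(q+1)D_j(z)$, because at most $q$ nodes of level $j$ lie between consecutive elements of $V_{j+1}$.
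- **(c)** $z_v\ge\theta_{|v|+1}$ if and only if $s_v(z)\ge b_{|v|}$.
- **(d)** At each level, the started nodes without a completed parent form an initial segment of one family of siblings, so there are at most $q$ of them. Here, the root counts as a family with no parent.

**The functions.** Put
$$\sigma(s)=\begin{cases}0,&s\le0,\\ s^2/64,&0\le s\le32,\\ s-16,&s\ge32,\end{cases}
\qquad\Phi(s)=\log\big(1+e^{\Theta(s-1)}\big),$$
$$E_v(z)=\exp\Big(\tfrac12b_{|v|}-s_v(z)-\sum_{w\succ v}\sigma(s_w(z))\Big).$$
By (a), $E_v$ is $2$-tame on $X_{|v|}$. For $j=J,J-1,\dots,0$, define on $X_j$
$$\begin{aligned}
G_j^t(z)&=\Phi\big(F_{j+1}^t(\bar z)\big)+\sum_{|v|=j}\omega_v(t)E_v(z),\\
F_j^t(x)&=\min_{z\in\Delta_j}\Big\{\tfrac12\|x-z\|_j^2+G_j^t(z)\Big\}.
\end{aligned} \tag{4}$$
The term containing $\Phi$ is omitted when $j=J$. All these functions are nonnegative and jointly continuous in $t$ and the space variable.

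The damping makes $E_v$ nonconvex, but only at points where $E_v$ is very small.

**Lemma 4.** *If $z\in\Delta_j$, $|v|=j$, and some $w\succ v$ of level $i$ has $s_w(z)>0$, then*
$$E_v(z)\le e^{-b_{i-1}/2}. \tag{5}$$
*Moreover, $\sum_{|v|=j}\omega_v(t)E_v+\eta_jD_j$ is convex on $\Delta_j$.*

**Proof.** Every node $u\ne w$ on the path from $v$ to $w$ satisfies $z_u\ge z_w>\theta_i$. By (c),
$$s_u(z)\ge b_{|u|}>32. \tag{6}$$
If $i=j+1$, this gives (5) directly. If $i>j+1$, use also $\sigma(s_u)\ge b_{i-1}-16\ge b_{i-1}/2$ for the node $u$ of level $i-1$ on the path.

For convexity, consider a segment in $\Delta_j$ with direction $\zeta$. Along it, $E_v$ is $C^1$ and piecewise $C^2$. We bound its second derivative $E_v''$ away from the finitely many break points. If no ancestor has $s_w>0$, then $E_v''\ge0$.

Otherwise, let $w$ be the highest such ancestor, and let $i$ be its level. By (6), only $w$ can contribute a term with $\sigma''$. Since $\sigma''\le1/32$,
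$$E_v''\ge E_v\Big[\Big(\sum_uc_u\zeta_u\Big)^2-\frac{a_i^2}{32}\zeta_w^2\Big].$$
Here, $u$ runs over the path from $v$ to $w$, $c_v=a_j$, and $c_u=a_{|u|}\sigma'(s_u)\ge0$ for $u\ne v$. By (6), the sum $\bar c=\sum_uc_u$ satisfies $a_{i-1}\le \bar c\le2a_i$.

Let $D_w$ be the part of $D_j$ formed by the pairs inside the subtree of $w$. This subtree is an interval with at most $2q^i$ nodes, so $(\zeta_u-\zeta_w)^2\le2q^iD_w(\zeta)$. Consequently,
$$\Big(\sum_uc_u\zeta_u\Big)^2\ge\tfrac12\bar c^2\zeta_w^2-2q^i\bar c^2D_w(\zeta).$$
Since $\frac12\bar c^2\ge a_i^2/32$, we obtain from (5)
$$E_v''\ge-8a_i^2q^ie^{-b_{i-1}/2}D_w(\zeta).$$
Each $w$ of level $i$ has at most $q^i$ descendants of level $j$, and $\sum_{|w|=i}D_w\le D_j$. Hence, $\sum_{|v|=j}\omega_vE_v''\ge-2\eta_jD_j(\zeta)$, as required. □

**Lemma 5.** *For all $j$ and $0\le t\le t'\le M$, the following hold.*

*(i) $G_j^t$ satisfies the hypotheses of Lemma 2 with $\Delta_j$, $D_j$, and $\gamma_j$. In particular, $F_j^t+\frac1{100}D_j$ is convex.*

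*(ii) $G_j^{t'}-G_j^t$ is $\Theta$-tame and $F_j^{t'}-F_j^t$ is $2\Theta$-tame on $X_j$.*

*(iii) $F_j^t(\mathbf 1)\le G_j^t(\mathbf 1)\le\frac14$, where $\mathbf 1=(1,\dots,1)$.*

**Proof.** We use downward induction on $j$. The case $j=J$ follows by omitting the terms with $\Phi$ below.

(i) By the induction hypothesis and Lemma 2, $F_{j+1}^t$ is $C^1$ and $F_{j+1}^t+2\gamma_{j+1}D_{j+1}$ is convex. The function $\Phi$ is a supremum of affine functions with slopes in $[0,\Theta]$. Hence, $\Phi(F_{j+1}^t)+2\Theta\gamma_{j+1}D_{j+1}$ is convex. Now apply (b), Lemma 4, and the recursion for $\gamma_j$.

(ii) Put $W=F_{j+1}^{t'}-F_{j+1}^t$ and $g_r=F_{j+1}^t+rW$ for $0\le r\le1$. Then
$$\Phi(F_{j+1}^{t'})-\Phi(F_{j+1}^t)=\int_0^1\Phi'(g_r)\,W\,dr. \tag{7}$$
Lemma 2(i) and convexity of the squared norm give $\|\nabla g_r\|_{j+1}^2\le2g_r$. Therefore,
$$\|\nabla\log\Phi'(g_r)\|_{j+1}\le\frac{\Theta\sqrt{2g_r}}{1+e^{\Theta(g_r-1)}}\le2\Theta .$$
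Since $W$ is $2\Theta$-tame, the function (7) is $4\Theta$-tame on $X_{j+1}$. By (a), it is $\Theta$-tame as a function on $X_j$. The other terms of $G_j^{t'}-G_j^t$ are $2$-tame, so this difference is $\Theta$-tame. Lemma 2(iii) gives the assertion for $F_j$.

(iii) At $z=\mathbf 1$, the root $w$ has $s_w=2b_J>0$. By (5), or directly if $j=J$, the sum in (4) is at most $\beta$. Thus, $G_j^t(\mathbf 1)\le\Phi(\frac14)+\beta\le\frac14$. □

Part (ii) of the next lemma will keep the operator away from zero, uniformly in $J$.

**Lemma 6.** *Let $x\in X_j$ and $F_j^t(x)\le2$.*

*(i) Every completed node $w\in V_j$ satisfies $s_w(x)\ge\frac12b_{|w|}-4>0$. In particular, $x_w\ge\frac15$.*

*(ii) There is $x'\in\Delta_j$ with $\|x'-x\|_j\le B$ and $G_j^t(x')\le\frac14$.*

**Proof.** Let $z$ be the minimizer in (4). Then $\|x-z\|_j\le2$ and $G_j^t(z)\le2$. Since $\Phi(s)\ge\Theta(s-1)$, we have, for $j<J$,
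$$F_{j+1}^t(\bar z)\le1+2/\Theta\le2. \tag{8}$$

(i) Suppose first that $|w|=j$. If an ancestor $u$ of $w$ has $s_u(z)>0$, then $s_w(z)\ge b_j$ by (6). Otherwise, $E_w(z)\le2$ gives $s_w(z)\ge\frac12b_j-1$. In both cases, $s_w(x)\ge\frac12b_j-3$.

For $|w|=i\ge j$, downward induction on $j$, using (8) and (a), now gives
$$s_w(x)\ge\tfrac12b_i-1-2\sum_{l=0}^{i-j}4^{-l}\ge\tfrac12b_i-4 .$$
This implies $x_w\ge\frac14-\frac4K\ge\frac15$ if $i=0$, and $x_w\ge\theta_i\ge\frac12$ if $i\ge1$.

(ii) We again use downward induction and modify $z$ twice.

*First, we make the term with $\Phi$ small.* If $j=J$, set $z'=z$. Otherwise, (8) and the induction hypothesis give $p\in\Delta_{j+1}$ with $\|p-\bar z\|_{j+1}\le B$ and $F_{j+1}^t(p)\le\frac14$. Put $\epsilon=10/\Theta$ and $p'=(1-\epsilon)\bar z+\epsilon p$. By Lemma 5(i) and $D_{j+1}(p-\bar z)\le4$,
$$F_{j+1}^t(p')\le(1-\epsilon)\Big(1+\frac2\Theta\Big)+\frac\epsilon4+\frac{4\epsilon}{100}\le1-\frac3\Theta .$$
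Hence, $\Phi(F_{j+1}^t(p'))\le e^{-3}$.

Extend $p'$ to $z'\in\Delta_j$ as follows. For $|v|=j$, let $v^-$ and $v^+$ be the nearest nodes of $V_{j+1}$ before and after $v$. Let $z'_v$ be the point of $[p'_{v^+},p'_{v^-}]$ nearest to $z_v$, with upper endpoint $1$ if $v^-$ does not exist. The change at $v$ is at most the larger of the changes at $v^\pm$. Each node of $V_{j+1}$ occurs as $v^\pm$ at most $2q$ times, and its squared weight is at least $256h_v^2$. Thus,
$$\|z'-z\|_j^2\le\Big(1+\frac{2q}{256}\Big)\,16\,(\epsilon B)^2\le1 .$$
By (2), $\sum_{|v|=j}\omega_vE_v(z')\le2e^2\le15$. By part (i) applied to $p'$,
$$s_w(z')>0\quad\text{for every completed }w\in V_{j+1}. \tag{9}$$

*Second, we make the terms $E_v$ small.* Let $I$ be the set of started nodes of level $j$ without a completed parent. Obtain $x'$ from $z'$ by raising the coordinate of each $v\in I$, so that $s_v$ becomes
$$\max\{s_v,\min\{s_v+6,\,b_j\}\}.$$
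This map is nondecreasing and raises no coordinate above $\theta_{j+1}$. By (d), $I$ is an initial segment of a family of siblings. The node of $V_j$ just before $I$, if there is one, is completed and has level greater than $j$. By (9), its coordinate exceeds $\theta_{j+1}$. Therefore, $x'\in\Delta_j$, and
$$\|x'-x\|_j\le2+1+6\sqrt q\le B .$$

For $v\in I$, we have $E_v(x')\le e^{-6}E_v(z')+e^{-b_j/2}$. These nodes contribute at most $15e^{-6}+\beta$ to $G_j^t(x')$.

Every other started node of level $j$ has a highest completed ancestor, of some level $i>j$. By (d), there are at most $q$ such ancestors at each level. By (5) and (9), these nodes contribute at most $\sum_{i>j}q^{i+1}e^{-b_{i-1}/2}\le\beta$. Altogether,
$$G_j^t(x')\le e^{-3}+15e^{-6}+2\beta\le\tfrac14. \qquad\square$$

For an integer $m$, consider the face $\Delta_j^m=\{z\in\Delta_j:z_v=0\text{ for }v>m\}$. Setting the coordinates $v>m$ to zero maps $\Delta_j$ into this face. The first-order optimality condition therefore gives the following fact.

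- **(e)** Let a differentiable function be convex on $\Delta_j$. If its partial derivatives with respect to $z_v$, $v>m$, are nonnegative on $\Delta_j^m$, then its minimizers on $\Delta_j^m$ also minimize it on $\Delta_j$.

**Lemma 7.** *If $t\le m$ and $z\in\Delta_j^m$, then $\partial G_j^t(z)/\partial z_v=0$ for all $v\in V_j$ with $v>m$.*

**Proof.** Only terms $E_u$ with $u\le m$ occur in $G_j^t$. They depend on $z_v$, $v>m$, only through $\sigma(s_v)$, and $\sigma'(s_v(z))=0$ because $s_v(z)\le0$. This settles the case $j=J$.

Let $j<J$, and assume the assertion for $j+1$. By (e), the minimizer that defines $F_{j+1}^t(\bar z)$ lies in $\Delta_{j+1}^m$. By Lemma 2(i), $\nabla F_{j+1}^t(\bar z)$ vanishes at the nodes $v>m$. This handles the term with $\Phi$. □

### 3.4. The Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $L,R>0$ and $N\ge1$, and let a method with $N$ evaluations be given. Assume one of the following:*

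*(i) the method is deterministic and $\dim H\ge1026N$;*

*(ii) the method is randomized, $H$ is separable and infinite-dimensional, and $\delta\in(0,1)$ is given.*

*Then there is a pseudo-monotone $L$-Lipschitz operator $A:H\to H$, having a zero of norm at most $R$, such that*
$$\min_{1\le i\le N+1}\|Ax_i\|\ge\frac{cLR}{\sqrt N}.$$
*In case (ii), this holds with probability at least $1-\delta$.*

**Proof.** Let $J$ be the least integer with $q^J\ge N+1$. Then $N+1\le M\le2q^J\le1024N$. Put
$$\rho^2=\sum_vh_v^2=K^2q^J\sum_{j=0}^J2^{-j}\le1024K^2N,\qquad\tau=\frac1{100\rho^2}.$$
Let $u_1,\dots,u_M$ be orthonormal vectors, to be chosen in Claim 4. For $z\in X_0$ and $x\in H$, define
$$\iota z=\sum_vh_vz_vu_v,\qquad\xi_v=\langle x,u_v\rangle/h_v,\qquad x_\perp=x-\iota\xi .$$
Then $\|x-\iota z\|^2=\|\xi-z\|_0^2+\|x_\perp\|^2$, and $\|\iota z\|\le\rho$ on $\Delta_0$.

We need a version of $D_0$ that reveals nothing about small coordinates. Let $\psi(s)=(|s|-2\tau)_+^2$. Put $k_v=h_v^2-2$ for $v\in\{1,M\}$ and $k_v=h_v^2-4$ otherwise. Define
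$$Q(x)=\|x\|^2-\sum_{v\le M}k_v\psi(\xi_v)-\sum_{v<M}\psi(\xi_v+\xi_{v+1}).$$
If $\psi(s)$ were replaced by $s^2$, the right-hand side would equal $\|x_\perp\|^2+D_0(\xi)$. The function $s^2-\psi(s)$ is convex and lies between $0$ and $4\tau|s|$. Hence, $Q(x)-D_0(\xi)$ is convex and nonnegative, and $Q(\iota z)\le1+12\tau\rho^2\le2$ for $z\in\Delta_0$. The function $\|\cdot\|^2-Q$ is also convex.

Finally, define
$$f_t(x)=\min_{z\in\Delta_0}\Big\{\tfrac12\|x-\iota z\|^2+G_0^t(z)+\tau\sum_vh_v^2z_v\Big\}+\frac{Q(x)}{100}. \tag{10}$$
We record that
$$f_t(x)\ge F_0^t(\xi)+\tfrac12\|x_\perp\|^2,\qquad f_t(\iota z)\le G_0^t(z)+\tfrac3{100}\quad(z\in\Delta_0). \tag{11}$$

**Claim 1.** *Lemma 3 applies to $(f_t)$. The resulting operator $A$ is pseudo-monotone, is Lipschitz with constant $L_0=2+4\Theta$, and has a zero $x^*$ with $\|x^*\|\le\rho+1$.*

The minimum in (10) equals $\frac12\|x_\perp\|^2$ plus the envelope, at $\xi$, of $G_0^t$ plus a linear function. This linear function is nonnegative on $\Delta_0$ and independent of $t$. Lemmas 2 and 5, together with the convexity of $Q(x)-D_0(\xi)$, show that $f_t$ is convex and that $f_{t'}-f_t$ is $2\Theta$-tame for $t\le t'$.

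Subtracting the minimum in (10) from $\frac12\|x\|^2$ leaves a maximum of affine functions. Hence, $\|\cdot\|^2-f_t$ is convex, and $\nabla f_t$ is $2$-Lipschitz by Lemma 1. Nonnegativity and continuity in $t$ are clear.

The function $f_M$ is convex, continuous, and coercive, so it has a minimizer $x^*$. By (11) and Lemma 5(iii), $f_M(x^*)\le\frac12$. Thus, $t(x^*)=M$ and $Ax^*=0$. By (10), $x^*$ is within distance $1$ of $\iota\Delta_0$.

**Claim 2.** *If $f_M(x)>1$, then $\|Ax\|\ge1/300$.*

Put $t=t(x)$, so that $f_t(x)\ge1$. Suppose first that $f_t(x)=1$. By (11), $F_0^t(\xi)\le1$ and $\|x_\perp\|^2\le2$. Lemma 6(ii) and (11) give $z\in\Delta_0$ with $\|x-\iota z\|\le141$ and $f_t(\iota z)\le\frac12$. Convexity yields $\|\nabla f_t(x)\|\ge1/282$. This argument applies at every point of the level set $\{f_t=1\}$.

If $f_t(x)>1$, let $p$ be the projection of $x$ onto the nonempty set $\{f_t\le1\}$. Then $f_t(p)=1$, and $x-p$ is a positive multiple of $\nabla f_t(p)$. Monotonicity of $\nabla f_t$ gives $\|\nabla f_t(x)\|\ge\|\nabla f_t(p)\|\ge1/282$.

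**Claim 3.** *For each $m\le M$, there is a Borel map $A^{[m]}$, depending on $u_1,\dots,u_m$ only, with the following property. If*
$$|\langle x,u_v\rangle|\le\tau\quad\text{for all }v\ge m, \tag{12}$$
*then $f_M(x)>1$ and $Ax=A^{[m]}x$.*

Assume (12), so that $|\xi_v|\le\tau$ for $v\ge m$. If $f_m(x)\le1$, then (11) and Lemma 6(i) give $\xi_m\ge\frac15$, a contradiction. Hence, $f_M(x)\ge f_m(x)>1$ and $t(x)<m$.

Let $t\le m$ and $v>m$. By Lemma 7, on $\Delta_0^m$, the function minimized in (10) has partial derivative $h_v^2(\tau-\xi_v)\ge0$ with respect to $z_v$. By (e), its minimizer $z$ lies in $\Delta_0^m$. Moreover,
$$\nabla f_t(x)=x-\iota z+\tfrac1{100}\nabla Q(x),$$
and all summands of $Q$ with $v\ge m$ vanish at $x$, together with their gradients.

We therefore define $A^{[m]}$ by the same formulas as $A$, with $t$ restricted to $[0,m]$, with $\Delta_0$ replaced by $\Delta_0^m$, and with both sums in $Q$ restricted to $v<m$. These formulas involve only $u_1,\dots,u_m$. The map is Borel because the truncated gradient is continuous in $(t,x)$ and the truncated time function is upper semicontinuous.

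**Claim 4.** *The vectors $u_v$ can be chosen so that each $x_i$ satisfies (12) with $m=i$. In case (ii), this holds with probability at least $1-\delta$.*

Simulate the method, answering its $i$-th query by $A^{[i]}$. The simulated point $x_i$ then depends only on the seed and on $u_1,\dots,u_{i-1}$. We may thus choose $u_1,\dots,u_M$ successively.

In case (i), choose $u_m$ orthogonal to $u_1,\dots,u_{m-1}$ and to all $x_i$ with $i\le\min\{m,N+1\}$. This is possible because $\dim H\ge M+N+1$.

In case (ii), take an orthonormal sequence $(e_l)$ orthogonal to $u_1,\dots,u_{m-1}$. For each value of the seed, $\langle x_i,e_l\rangle\to0$ as $l\to\infty$. Hence, for large $l$, the deterministic choice $u_m=e_l$ satisfies
$$\mathbb P\Big(\max_{i\le\min\{m,N+1\}}|\langle x_i,u_m\rangle|>\tau\Big)\le\delta/M .$$

Outside the union of these events, Claim 3 shows that all simulated answers are the true values of $A$. The simulated run is then the true run, and Claim 4 follows.

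Claims 2–4 give $\|Ax_i\|\ge1/300$ for all $i\le N+1$. It remains to rescale. Put $\chi=(\rho+1)/R$ and
$$\widetilde Ax=\frac{L}{L_0\chi}A(\chi x).$$
This operator is pseudo-monotone and $L$-Lipschitz, and it has a zero of norm at most $R$. The scaling factors do not depend on the $u_v$, so the given method for $\widetilde A$ defines a method for $A$. Apply the claims to that method. Since $\rho+1\le33K\sqrt N$, the theorem holds with $c=1/(9900KL_0)$. □

**Remark 2.** Fix $\alpha$ and $\mu$, and take $\lambda_1=\mu/L$. Algorithm 1 uses two evaluations per iteration, and the quantities $\|d_n\|/\lambda_n$ are computable. Theorems 1 and 2 thus show that its best iterate has the optimal order $LR/\sqrt N$. A larger initial step costs only $n_0$ further iterations.

**Remark 3.** In case (i), $H$ may be finite-dimensional. The hard operator is then sequentially weakly continuous, so it satisfies all the assumptions of [8].

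## 4. Illustrations

We apply the construction to two other standard measures of progress.

**Example 1** (Gap function on a ball)**.** Let $C$ be the closed ball of radius $2R$ about the origin, and put $g(x)=\sup_{y\in C}\langle Ax,x-y\rangle$. For every operator and every $x\in C$, we have $g(x)\le4R\,r(x)$.

For the operator of Theorem 2, the ball of radius $R$ about its zero $x^*$ lies in $C$. Pseudo-monotonicity gives
$$g(x)\ge\langle Ax,x-x^*\rangle+R\|Ax\|\ge R\|Ax\| .$$
Under Conditions 2 and 3, the optimal dimension-free orders on this ball are therefore $LR^2/\sqrt N$ for the gap and $LR/\sqrt N$ for the residual. This remains so when projections are free.

**Example 2** (Error bounds)**.** Let $C=H$, let $S\ne\emptyset$ be the set of zeros, and write $d_S=\operatorname{dist}(\cdot,S)$. Suppose that
$$\|Ax\|\ge(L/\kappa)\,d_S(x)\quad\forall x\in H. \tag{13}$$
For monotone operators, an accelerated method [14] halves the initial distance to $S$ with $O(\kappa)$ evaluations. For pseudo-monotone operators, Theorem 1 gives $O(\kappa^2)$. We show that the order $\kappa^2$ is necessary in a separable infinite-dimensional space, even for randomized methods.

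Repeat the unscaled construction with the least $J$ such that $q^J\ge10^4N$. Claims 1–4 remain valid in case (ii), and $100K\sqrt N\le\rho=O(\sqrt N)$. Put
$$S=\{f_M\le1\},\qquad\widehat Ax=\min\{1,d_S(x)\}\,Ax .$$
By Claim 2, the set of zeros of $\widehat A$ is $S$. Pseudo-monotonicity of $\widehat A$ follows from that of $A$ when both points are outside $S$, and from (3) when exactly one is in $S$. Since $\|Ax\|\le2$ on $S$, we have $\|Ax\|\le2+L_0$ when $d_S(x)\le1$. Thus, $\widehat A$ is $(2L_0+2)$-Lipschitz.

Let $x\notin S$, $t=t(x)$, and $d=\|x-x^*\|$. If $d\ge4\rho+2$, then (10) gives $f_t(x)\ge d^2/8$. Since $f_t(x^*)\le\frac12$, convexity gives $\|Ax\|\ge d/16$. Together with Claim 2, this yields
$$\|Ax\|\ge\frac{\max\{1,d_S(x)\}}{300(4\rho+2)}\qquad\forall x\notin S.$$
Hence, $\widehat A$ satisfies (13) with $\kappa=O(\sqrt N)$.

Let $y\in S$. By (11) and Lemma 6(i), $\langle y,u_v\rangle\ge h_v/5$ for all $v$, so $\|y\|\ge\rho/5\ge20K\sqrt N$. Let $\Pi$ be the orthogonal projection onto the span of the $u_v$ with $v>N$. At most $N/q^j$ of the first $N$ nodes have level $j$, so $\sum_{v\le N}h_v^2\le2K^2N$. Since $y$ is within distance $\sqrt2$ of $\iota\Delta_0$, we get $\|y-\Pi y\|\le2+K\sqrt{2N}$.

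The points in Claim 4 satisfy $\|\Pi x_i\|\le1$. Therefore,
$$\|y-x_i\|\ge\|y\|-3-K\sqrt{2N}\ge\tfrac34\|y\| .$$
In particular, $d_S(x_i)\ge1$, so the method receives the same answers from $\widehat A$ as from $A$. With probability at least $1-\delta$, all its points satisfy $d_S(x_i)\ge\frac34d_S(0)$, although $N$ is at least a constant multiple of $\kappa^2$.

## 5. Discussion

For Lipschitz pseudo-monotone variational inequalities, the dimension-free cost of reaching residual $\varepsilon$ is $\Theta(L^2R^2/\varepsilon^2)$ evaluations as $LR/\varepsilon\to\infty$. For monotone ones, it is $\Theta(LR/\varepsilon)$. Reflection, inertia, adaptivity, and anchoring may help on particular problems, but they cannot improve the worst-case order on the pseudo-monotone class.

The result has three limitations. The constant $c$ is very small, and we have not tried to optimize it. The randomized lower bound is proved only in infinite dimensions. The hard operator is only shown to be Lipschitz, so the theorem does not exclude faster rates under additional smoothness. It would also be interesting to know whether $\kappa^2\log(1/\varepsilon)$ evaluations are necessary under (13), since Example 2 treats only one halving of the distance.

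## References

1. Facchinei, F.; Pang, J.S. *Finite-Dimensional Variational Inequalities and Complementarity Problems*; Springer: New York, NY, USA, 2003.
2. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, *12*, 747–756.
3. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
4. Malitsky, Y. Projected reflected gradient methods for monotone variational inequalities. *SIAM J. Optim.* **2015**, *25*, 502–520.
5. Karamardian, S. Complementarity problems over cones with monotone and pseudomonotone maps. *J. Optim. Theory Appl.* **1976**, *18*, 445–454.
6. Vuong, P.T. On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. *J. Optim. Theory Appl.* **2018**, *176*, 399–409.
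7. Boţ, R.I.; Csetnek, E.R.; Vuong, P.T. The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. *Eur. J. Oper. Res.* **2020**, *287*, 49–60.
8. Gibali, A.; Iyiola, O.S.; Akinyemi, L.; Shehu, Y. Projected-reflected subgradient-extragradient method and its real-world applications. *Symmetry* **2021**, *13*, 489.
9. Solodov, M.V.; Tseng, P. Modified projection-type methods for monotone variational inequalities. *SIAM J. Control Optim.* **1996**, *34*, 1814–1830.
10. He, B. A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.* **1997**, *35*, 69–76.
11. Dang, C.D.; Lan, G. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Comput. Optim. Appl.* **2015**, *60*, 277–310.
12. Huang, K.; Zhang, S. Beyond monotone variational inequalities: Solution methods and iteration complexities. arXiv:2304.04153, 2023.
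13. Diakonikolas, J. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In *Proceedings of COLT*, 2020; arXiv:2002.08872.
14. Yoon, T.; Ryu, E.K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In *Proceedings of ICML*, 2021.
15. Cai, Y.; Zheng, W. Accelerated single-call methods for constrained min-max optimization. In *Proceedings of ICLR*, 2023; arXiv:2210.03096.
16. Nemirovsky, A.S. Information-based complexity of linear operator equations. *J. Complex.* **1992**, *8*, 153–175.
17. Ouyang, Y.; Xu, Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* **2021**, *185*, 1–35.
18. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* **2020**, *184*, 71–120.
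19. Rudomanov, M.; Fomin, I.; Gasnikov, A.V.; Stonyakin, F.S. Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators. arXiv:2611.20296, 2026.
20. Anagnostides, I.; Farina, G.; Sandholm, T.; Zhang, B.H. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
21. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
22. Woodworth, B.; Srebro, N. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29*, 2016.
23. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
24. Moreau, J.J. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **1965**, *93*, 273–299.
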